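# Lower Bounds for Online Möbius and Zeta Transforms on Posets of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pegolotti, Seifert, and Püschel compute the zeta and Möbius transforms on a poset with $n$ elements and width $k$ in $O(nk)$ operations. Their algorithms are online: in any prescribed topological order, each output is obtained without using later inputs. We prove that this cost is optimal for online algorithms when $k=O(\log n)$. The bound allows subtraction and unlimited precomputation, and it holds for circuits and in the cell-probe model. For $k=o(\log n)$, we give posets on which no online circuit improves on their operation count by more than a factor $1+o(1)$. Sparsity helps little: for $k\le\frac13\log n$, there are directed acyclic graphs of in-degree 3 and width at most $k$ that require $nk/2^{O(\sqrt{\log k})}$ online operations. In the cell-probe model, we show that some loss for bounded degree is unavoidable, and that the worst-case online complexity over all posets of width at most $k$ is $\Theta(n\min\{k,\log n\})$.

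## 1 Introduction

Möbius inversion [1] relates two functions $f,g$ on a finite partially ordered set (poset) $(\mathcal P,\preceq)$ with Möbius function $\mu$:

$$
g(y)=\sum_{x\preceq y}f(x)\ \text{ for all }y
\quad\Longleftrightarrow\quad
f(y)=\sum_{x\preceq y}\mu(x,y)g(x)\ \text{ for all }y .
$$

The map $f\mapsto g$ is the *zeta transform*, and its inverse is the *Möbius transform*. Pegolotti, Seifert, and Püschel [2] compute each with fewer than $nk$ additions and subtractions, where $n=|\mathcal P|$ and $k$ is the width of $\mathcal P$. We ask whether the factor $k$ is needed.

The poset is usually given by a directed acyclic graph (DAG) $(\mathcal P,\mathcal E)$, and the experiments in [2] use DAGs of constant average degree. On such a DAG, one pass computes the *maximum* of $f$ below every element in $O(n)$ steps, whatever the width. So we also ask whether sparsity makes sums easier.

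We study both questions for *online* algorithms. These receive the inputs in a prescribed topological order and produce each output without using later inputs. The class contains both algorithms of [2] and all subtraction-free circuits for the zeta transform. For both transforms we prove the following.

1. For $k=o(\log n)$, there is an explicit poset of width $k$ on which online circuits need $(1-o(1))\,n(k+1)/2$ gates, while the algorithms of [2] use at most $n(k+1)/2$ (Theorem 1).
2. For every $k$, the worst-case online cell-probe complexity on posets of width at most $k$ is $\Theta(n\min\{k,\log n\})$ (Theorems 1 and 4). The bound $\Omega(n\log n)$ already holds for DAGs of in-degree 3 and width at most $\log^3 n$ (Theorem 2).
3. For $k\le\frac13\log n$, there are DAGs of in-degree 3 and width at most $k$ that need $nk/2^{O(\sqrt{\log k})}$ online operations (Theorem 3). In the cell-probe model this cannot be raised to $\Omega(nk)$, since $O(nk/\log^{1/3}k)$ probes suffice for bounded in-degree (Theorem 5).

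The topological order is part of each hard instance. Our lower bounds stop growing at $n\log n$, and we prove none for unrestricted circuits.

**Related work.** Kennes [3] showed that an addition-only zeta transform on a lattice needs one addition per edge of the cover graph. This fails for general posets [4, Sec. 6]. Standard counting [5], applied to random bipartite posets stacked on top of each other, gives $\Omega(nk/\log k)$ for addition-only circuits. That bound remains the stronger one for such circuits when $k$ is well above $\log n$. However, it loses a factor $\log k$, and it covers neither cell probes nor sparse DAGs.

Find et al. [6] constructed matrices with OR circuits of size $O(k)$ that need $\Omega(k^{3/2}/\log^2k)$ additions. Stacking these circuits gives sparse DAGs of width $O(k)$ that need $\Omega(n\sqrt k/\log^2k)$ additions if subtraction is forbidden. In its range of $k$, Theorem 3 has the optimal exponent of $k$, allows subtraction, and covers the Möbius transform. For recent results on unrestricted linear circuits for the powerset lattice, see [7] and its references. The bounds per element there are less than logarithmic in the width.

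Our main tool is the information transfer method of Pătraşcu and Demaine [8]. Clifford and Jalsenius [9] applied it to online convolution. They used a kernel supported on the powers of two, an idea that goes back to Paterson, Fischer, and Meyer [10]. We borrow these exponentially spaced delays. A poset cannot realize such a kernel between two chains, since by transitivity only the shortest delay is visible. Our contribution is to spread the delays over many pairs of chains and then to generate them with few edges. The second step uses antipodal pairs on a sphere, as in the constructions of Behrend [11], Ruzsa and Szemerédi [12], and Alon, Moitra, and Sudakov [13].

**Applications.** Cell-probe lower bounds apply to running time on a word RAM. Thus, for any $\varepsilon>0$, no online program computes either transform in $O(k^{1-\varepsilon}(n+|\mathcal E|))$ time, even with randomization and free preprocessing of the DAG. Kaski, Kohonen, and Westerbäck [14] asked whether some zeta transform needs more than two operations per cover edge. For online circuits with subtraction, Theorem 2 shows that this ratio can be $\Omega(\log n)$.

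## 2 Background

We recall the algorithms of [2], define the two models of computation, and state the information transfer bound in the form we need.

**Notation.** Logarithms have base 2, and $[r]=\{1,\dots,r\}$. The submatrix of $A$ with rows $\mathcal J$ and columns $\mathcal I$ is $A[\mathcal J,\mathcal I]$. Function values lie in a field $F$, and ranks are taken over $F$.

### 2.1 Posets and the Two Transforms

A DAG defines a poset in which $x\preceq y$ if there is a path from $x$ to $y$. A *sorted poset* is a poset with a numbering $x_1,\dots,x_n$ such that $x_j\prec x_i$ implies $j<i$. Both conventions are ascending, whereas those of [2] are descending.

The zeta matrix $Z$ has entry $(i,j)$ equal to 1 if $x_j\preceq x_i$, and 0 otherwise. The Möbius matrix is $M=Z^{-1}$. Both are lower triangular with unit diagonal.

### 2.2 Chain Decomposition

The width of $\mathcal P$ is the largest size of an antichain. By Dilworth's theorem [15], a poset of width $k$ has a partition into chains $\mathcal Z_1,\dots,\mathcal Z_k$. Let $y^-$ be the predecessor of $y$ on its chain. Let $\mathit{niv}(y)$ contain the largest element $x\preceq y$ of each chain that has one, so $y\in\mathit{niv}(y)$. The zeta algorithm of [2] evaluates

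$$
c(y)=c(y^-)+f(y),\qquad g(y)=\sum_{x\in \mathit{niv}(y)}c(x). \tag{1}
$$

Here and below, terms that refer to nonexistent elements are omitted. The Möbius algorithm solves the same equations for $c(y)$ and $f(y)$. Each uses $\sum_y|\mathit{niv}(y)|-k$ operations.

### 2.3 Online Computation

**Circuits.** Each gate has one or two operands. If $F$ is finite, a gate may compute any function of them. Otherwise it computes any linear combination. A circuit is *online* if it has no path from input $j$ to output $i$ with $j>i$.

The circuits given by (1) are online for every topological order. So is every real circuit for $Z$ with positive coefficients, since each path contributes positively to an entry of $Z$.

**Cell probes.** Here $|F|=q\ge64$. Memory cells and addresses have $w$ bits, where $\max\{\log q,\log 4n\}\le w=O(\log q)$. In round $i$, the algorithm receives input $i$, reads and writes cells, and returns output $i$. Only the memory persists between rounds.

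The algorithm knows the sorted poset, the round number, and a random string. It may initialize the memory for free, and all computation is free. On every input, each output must be correct with probability at least $2/3$. The cost is the expected total number of probes on a worst-case input.

**Definition 1.** A sorted poset *needs $T$ online operations* if the following holds for both $Z$ and $M$: every online circuit, over any field, has at least $T$ gates, and every online cell-probe algorithm has cost at least $T\log q/(9w)=\Omega(T)$.

### 2.4 Information Transfer

A *cut* is a pair $(\mathcal I,\mathcal J)$ of intervals of $[n]$ such that $\mathcal J$ starts immediately after $\mathcal I$ ends. Its *rank* is the rank of $Z[\mathcal J,\mathcal I]$. Cuts are *disjoint* if the sets $\mathcal I\times\mathcal J$ are pairwise disjoint. The next lemma is the method of [8, 9]. We include a proof because we need its exact constant for circuits.

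**Lemma 1.** *Suppose a sorted poset has disjoint cuts whose ranks sum to at least $T$ over every field. Then it needs $T$ online operations.*

*Proof.* Fix a cut of rank $R\ge1$. Since $\mathcal I\cup\mathcal J$ is an interval and $Z$ is triangular, block inversion gives

$$
M[\mathcal J,\mathcal I]=-Z[\mathcal J,\mathcal J]^{-1}\,Z[\mathcal J,\mathcal I]\,Z[\mathcal I,\mathcal I]^{-1}.
$$

So this block also has rank $R$, and the rest of the proof applies to either transform.

*Circuits.* Let the *stamp* of a node be the largest index of an input that reaches it. Output $i$ has stamp exactly $i$, since it depends on input $i$ and the circuit is online. Charge a gate to the cut if its stamp is in $\mathcal J$ and it has an operand with stamp in $\mathcal I$. A gate has at most one operand with a stamp smaller than its own. By disjointness, it is charged to at most one cut.

Suppose $X$ gates are charged to our cut, and set all inputs outside $\mathcal I$ to zero. Nodes with stamps before $\mathcal I$ become constant. By induction, every node with stamp in $\mathcal J$ is a function of the at most $X$ operands with stamp in $\mathcal I$ of the charged gates. The outputs in $\mathcal J$ range over a space of dimension $R$. Hence $X\ge R$, by counting if $F$ is finite and by linearity otherwise.

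*Cell probes.* Choose the input uniformly at random. Charge a read to the cut if it occurs during $\mathcal J$ and its cell was last written during $\mathcal I$. Again, no read is charged to two cuts. Let $X$ be the number of charged reads, and let $W$ list their addresses and results. This list has a prefix-free encoding with $(2w+1)X+1$ bits.

Let $V$ consist of the random string and the inputs outside $\mathcal I$. Then $V$ and $W$ determine the answers given during $\mathcal J$. Indeed, simulate the rounds before $\mathcal I$, skip $\mathcal I$, and simulate $\mathcal J$. If a cell is read that has not yet been written during $\mathcal J$, take its content from $W$ if it is listed there, and from the memory before $\mathcal I$ otherwise.

Choose $R$ rows in $\mathcal J$ that are independent on the columns $\mathcal I$. Given $V$, the corresponding correct outputs are independent and uniform. Given $V$ and $W$, each has entropy at most $1+\frac13\log q$ by Fano's inequality. Therefore

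$$
(2w+1)\,\mathbb E X+1\ \ge\ H(W)\ \ge\ R\left(\tfrac23\log q-1\right).
$$

Since $R\ge1$ and $\log q\ge6$, we get $\mathbb E X\ge R\log q/(9w)$.

In both models, summing over the cuts completes the proof. ∎

## 3 Main results

We first turn a small weighted graph into a long poset with many cuts of high rank. Three choices of this graph then give the three lower bounds.

**Delay graphs.** A *delay graph* is a DAG $\mathcal H$ with topologically numbered vertices $1,\dots,k$ and a nonnegative integer delay on each edge. Let $d(u,v)$ be the least total delay of a path from $u$ to $v$. Thus $d(u,u)=0$, and $d(u,v)=\infty$ if there is no path.

The *unrolling* of length $m$ is the usual time-expanded network. Its vertices are the pairs $(v,t)$ with *time* $0\le t<m$. It has edges $(v,t)\to(v,t+1)$, and edges $(u,t)\to(v,t+\delta)$ for each edge $u\to v$ of delay $\delta$. In the resulting poset,

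$$
(u,s)\preceq(v,t)\quad\Longleftrightarrow\quad t-s\ge d(u,v). \tag{2}
$$

We sort it by time and break ties by vertex number. To obtain exactly $n\ge km$ elements, we extend the chain of vertex 1 by a path of $n-km$ elements, which are sorted last. The poset is a union of $k$ chains, so its width is at most $k$.

**Lemma 2.** *Let $B\ge4$ be an integer. Suppose every finite nonzero distance in $\mathcal H$ has the form $2B^a$ with $a\in[r]$. Let $D_a$ be the 0/1 matrix whose entry $(v,u)$ is 1 exactly when $d(u,v)=2B^a$. If $B^{r+1}$ divides $m$, then the unrolling has disjoint cuts of total rank at least*

$$
\Big(1-\frac2B\Big)\,m\,\Big(k+\sum_{a=1}^r\operatorname{rank}D_a\Big).
$$

*Proof.* For each *level* $a\in\{0,\dots,r\}$, put $\ell=B^a$. Divide the times into consecutive blocks of length $B\ell$, and each block into $B$ windows of length $\ell$. For every window except the first two of its block, form a cut: $\mathcal J$ consists of the elements in the window, and $\mathcal I$ of those in the earlier windows of the block. There are $(1-2/B)m/\ell$ cuts of level $a$.

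Take a time $s$ in $\mathcal I$ and a time $t$ in $\mathcal J$. The highest base-$B$ digit in which they differ is digit $a$. So $s$ and $t$ determine the level and the window, and the cuts are disjoint.

At level 0, the window is a single time $t$. By (2), the block of $Z$ from time $t-1$ to time $t$ is triangular with unit diagonal. The cut therefore has rank $k$.

Now let $a\ge1$. Fix a vertex $u$ and a time $t$ in the window, and put $s=t-2\ell$. Both $(u,s)$ and $(u,s+1)$ lie in $\mathcal I$. By (2), the difference of their columns in $Z$ is the indicator vector of the elements $(v,t')$ with $t'-s=d(u,v)$. If $t'$ is in the window, then $\ell<t'-s<3\ell$. The only possible distance in this range is $2\ell$, which forces $t'=t$.

On $\mathcal J$, this difference is thus column $u$ of $D_a$, placed at time $t$. Different times occupy disjoint rows, so the cut has rank at least $\ell\operatorname{rank}D_a$. Summing over all cuts gives the claim. ∎

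**General posets.** We give a positive delay to every pair of chains. Pairs with equal delay will form a matching, so that each pair adds one to a rank in Lemma 2.

**Theorem 1.** *Let $k\ge1$, $B\ge4$, and $n\ge kB^{k+1}$ be integers. There is a sorted poset with $n$ elements and width $k$ that needs*

$$
\Big(1-\frac3B\Big)\frac{n(k+1)}2
$$

*online operations. It has a minimal chain decomposition for which the algorithms of [2] use at most $n(k+1)/2$ operations.*

*Proof.* For all $u<v$ in $[k]$, take an edge $u\to v$ with delay $2B^{k-(v-u)}$. Every other path from $u$ to $v$ uses edges of shorter span, and hence of larger delay. So $d(u,v)=2B^{k-(v-u)}$. For $a\in[k-1]$, the matrix $D_a$ consists of $a$ ones on one diagonal and has rank $a$.

Let $m$ be the largest multiple of $B^k$ with $km\le n$. Then $km\ge n-kB^k\ge(1-1/B)n$. Lemma 2 with $r=k-1$ gives total rank at least

$$
\Big(1-\frac2B\Big)m\,\frac{k(k+1)}2\ \ge\ \Big(1-\frac3B\Big)\frac{n(k+1)}2 ,
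$$

and Lemma 1 applies.

The elements of time 0 form an antichain, so the width is exactly $k$. For the $k$ chains of the unrolling, $|\mathit{niv}((v,t))|\le v$, and each appended element has one entry. Hence (1) takes at most $mk(k+1)/2+n-km\le n(k+1)/2$ operations. ∎

If $k=o(\log n)$, we can let $B\to\infty$, and the two bounds agree up to a factor $1+o(1)$. With $B=4$, the theorem applies for all large $n$ and all $k\le\frac13\log n$. Hence, for every $k$, some sorted poset of width at most $k$ needs $\Omega(n\min\{k,\log n\})$ online operations.

**Example.** For $k=3$, equation (1) updates three prefix sums per time step and then computes

$$
\begin{aligned}
g(1,t)&=c(1,t),\\
g(2,t)&=c(2,t)+c(1,t-2B^2),\\
g(3,t)&=c(3,t)+c(2,t-2B^2)+c(1,t-2B).
\end{aligned}
$$

This makes six additions. The cuts of levels 0, 1, and 2 account for three, one, and two of them, respectively.

**Sparse DAGs.** The DAG in Theorem 1 has about as many edges as the lower bound counts operations. To go beyond the number of edges, we need each delayed edge to contribute a large rank. We first reduce the degrees.

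**Lemma 3.** *Let $\mathcal H$ be a delay graph with at most $S$ vertices and edges in total. Suppose each positive delay is $2\cdot4^a$ for some $a\in[r]$, and each path contains at most one edge of positive delay. Define $D_a$ as in Lemma 2 with $B=4$, and suppose $\sum_a\operatorname{rank}D_a\ge R$ over every field. Then for every $n\ge S\,4^{r+1}$, some sorted poset of width at most $S$, given by an $n$-vertex DAG of in-degree at most 3, needs $nR/(4S)$ online operations.*

*Proof.* At each vertex of in-degree above 2, collect the incoming edges by a binary tree whose new edges have delay zero. This preserves the distances between old vertices, so the ranks do not decrease. Each path still contains at most one edge of positive delay, so Lemma 2 applies.

The new graph has $k\le S$ vertices, and its unrolling has in-degree at most 3. Let $m$ be the largest multiple of $4^{r+1}$ with $km\le n$. Then $m\ge n/(2S)$, and Lemmas 1 and 2 give the bound $mR/2\ge nR/(4S)$. ∎

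Our first construction uses the inequality relation, which has high rank but can be routed through few vertices. The same property underlies the separation in [6].

**Theorem 2.** *For all large $n$, some sorted poset of width at most $\log^3n$, given by an $n$-vertex DAG of in-degree at most 3, needs $\Omega(n\log n)$ online operations.*

*Proof.* Let $r=\lfloor\frac13\log n\rfloor$. Let $i,j,\beta,\beta'$ range over $[r]$, let $e\in\{1,2\}$, and let $\alpha\in[r]^2$. Take the five-layer graph with edges

$$
\begin{aligned}
\mathrm{in}(i,\alpha)&\to u(i,e,\alpha_e),\\
u(i,e,\beta)&\to u'(i,e,\beta')\quad(\beta\ne\beta'),\\
u'(i,e,\beta)&\to u''(j,e,\beta),\\
u''(j,e,\alpha_e)&\to\mathrm{out}(j,\alpha).
\end{aligned}
$$

An edge in the third line has delay $2\cdot4^a$, where $a\in[r]$ and $a\equiv j-i \pmod r$. All other delays are zero. There are at most $S=13r^3\le\log^3n$ vertices and edges.

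The vertex $\mathrm{in}(i,\alpha)$ reaches $\mathrm{out}(j,\alpha')$ exactly when $\alpha\ne\alpha'$. Between the first and last layers, each $D_a$ is therefore, up to a permutation, block diagonal with $r$ blocks. Each block is the all-one matrix of order $r^2$ minus the identity, and has rank at least $r^2-1$. Apply Lemma 3 with $R=r^2(r^2-1)$. ∎

**The optimal exponent.** In terms of the width $k$, the last construction gives only $\Omega(nk^{1/3})$. To reach $nk^{1-o(1)}$, we make a *single* delayed edge contribute rank $k^{1-o(1)}$. The pairs connected through one edge form an all-one matrix, which has rank one. We add a bypass of delay zero that connects all of these pairs except for a matching. One small bypass will serve all delayed edges at once.

**Lemma 4.** *Let $p,Q\ge1$, let $\mathcal X=\{0,\dots,3Q-1\}^p$, and let $\mathcal T\subseteq\mathbb Z$. There is a DAG with $O(p^2Q^3(3Q)^p)$ vertices and edges that has an entry and an exit for each point of $\mathcal X$, such that entry $x$ reaches exit $y$ exactly when $\|x-y\|_2^2\in\mathcal T$. Entries have no incoming edges, and exits have no outgoing edges.*

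*Proof.* Take vertices $(i,x,\sigma)$ with $0\le i\le p$, $x\in\mathcal X$, and integers $0\le\sigma\le9iQ^2$. Entry $x$ is $(0,x,0)$. Whenever $x$ and $x'$ agree outside coordinate $i$, add the edges

$$
(i-1,x,\sigma)\to\big(i,\,x',\,\sigma+(x_i-x'_i)^2\big).
$$

Join $(p,y,\sigma)$ to exit $y$ if $\sigma\in\mathcal T$. A path from entry $x$ changes the coordinates in turn, so it can reach $(p,y,\sigma)$ exactly when $\sigma=\|x-y\|_2^2$. There are $O(p^2Q^2(3Q)^p)$ vertices, each of out-degree at most $3Q$. ∎

**Theorem 3.** *There is a constant $C$ such that the following holds for all large $k$ and all $n\ge k\,4^{k+1}$. Some sorted poset of width at most $k$, given by an $n$-vertex DAG of in-degree at most 3, needs $nk/2^{C\sqrt{\log k}}$ online operations.*

*Proof.* Let $p\ge1$ and $Q=2^p$. The vectors in $\{0,\dots,Q-1\}^p$ have at most $pQ^2$ different squared lengths. So some squared length $\rho$ is shared by a set $\mathcal S$ of at least $Q^{p-2}/p$ of them. Enumerate $\{Q,\dots,2Q-1\}^p$ as $h_1,\dots,h_r$, where $r=Q^p$. Then $h_a\pm z\in\mathcal X$ for all $a\in[r]$ and $z\in\mathcal S$.

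Take four vertices $x^{\rm in},x',x'',x^{\rm out}$ for each $x\in\mathcal X$. Connect them by three otherwise disjoint DAGs from Lemma 4, all with delay zero:

- one with $\mathcal T=\{\rho\}$, from the vertices $x^{\rm in}$ to the vertices $x'$;
- one with $\mathcal T=\{\rho\}$, from the vertices $x''$ to the vertices $x^{\rm out}$;
- the *bypass*, with $\mathcal T=\mathbb Z\setminus\{4\rho\}$, from the vertices $x^{\rm in}$ to the vertices $x^{\rm out}$.

Finally, add an edge $h_a'\to h_a''$ of delay $2\cdot4^a$ for each $a\in[r]$. No path uses two of these edges.

We claim that, for all $a\in[r]$ and $z_1,z_2\in\mathcal S$,

$$
d\big((h_a+z_1)^{\rm in},(h_a-z_2)^{\rm out}\big)=
\begin{cases}2\cdot4^a,& z_1=z_2,\\ 0,& z_1\ne z_2.\end{cases} \tag{3}
$$

The two points have squared distance $\|z_1+z_2\|_2^2=4\rho-\|z_1-z_2\|_2^2$. So the bypass connects them exactly when $z_1\ne z_2$. Now let $z_1=z_2=z$. A path must then use some edge $h_b'\to h_b''$, which is possible exactly when

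$$
\|h_a+z-h_b\|_2^2=\|h_a-z-h_b\|_2^2=\rho .
$$

This holds for $b=a$. Conversely, adding the two equations gives $2\|h_a-h_b\|_2^2+2\rho=2\rho$, so $b=a$. This proves (3).

By (3), every $D_a$ contains an identity submatrix of order $|\mathcal S|$. For a suitable integer constant $c_0\ge1$, Lemma 3 therefore applies with

$$
R=Q^{2p-2}/p=2^{2p^2-O(p)},\qquad S=S(p)=c_0\,p^2Q^3(3Q)^p=2^{p^2+O(p)} .
$$

Choose the largest $p$ with $S(p)\le k$. Then $p\le\sqrt{\log k}$ and $k<S(p+1)=2^{p^2+O(p)}$. Since $r\le S\le k$, we also have $n\ge S\,4^{r+1}$. The resulting lower bound is

$$
\frac{nR}{4S}=n\,2^{p^2-O(p)}\ \ge\ \frac{nk}{2^{O(\sqrt{\log k})}}. \qquad ∎
$$

**Lookahead.** Suppose output $i$ may use inputs up to $i+\Lambda$, where $\Lambda\ge1$. In the cell-probe model, it is then returned in round $i+\Lambda$. The proof of Lemma 1 still applies if we ignore the last $\Lambda$ outputs of each $\mathcal J$, which lowers each rank by at most $\Lambda$.

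Take $B=4$, multiply all delays by the least power $4^b\ge\Lambda$, and keep only the cuts of level above $b$. There are at most $m/(3\cdot4^b)$ of them, so the total loss is at most $m/3$. If the ranks of the $D_a$ sum to $R\ge1$, the remaining bound is $mR/2-m/3\ge mR/6$. Thus, for $k\ge2$ and $n\ge\Lambda k\,4^{k+2}$, the lower bounds of Theorems 1 and 3 persist up to a constant factor. For fixed $k$, this allows a lookahead of a small constant fraction of the input.

## 4 Algorithms

We now show how far the lower bounds are from optimal. The two theorems of this section count cell probes, not arithmetic operations. Both algorithms keep an accumulator for each element, initially zero.

**Large width.** The standard conversion of offline into online algorithms [16], used in the same way in [9], shows that the threshold $k\approx\log n$ is inherent to the cell-probe model.

**Theorem 4.** *On every sorted poset of width $k$ with $n\ge2$ elements, both transforms can be computed online with $O(n\min\{k,\log n\})$ cell probes.*

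*Proof.* Equation (1) gives $O(nk)$. For the other bound, let $2^e$ be the largest power of two dividing $i$. At the end of round $i$, read the last $2^e$ values of $f$ and add their contributions to the accumulators of the next $2^e$ elements. The total cost is $O(n\log n)$.

A pair of indices $j<j'$ is handled exactly once, namely in the round $i\in[j,j')$ divisible by the highest power of two. So when $y$ arrives, its accumulator holds $\sum_{x\prec y}f(x)=g(y)-f(y)$. Either of $f(y)$ and $g(y)$ then gives the other. ∎

**Bounded degree.** In a DAG of bounded in-degree, only few elements reach a given element by short paths. The long paths can mostly be hit by a small set of vertices, and all paths through one vertex can be served together.

**Theorem 5.** *Fix $\Delta\ge2$. On every sorted poset of width $k\ge2$ given by a DAG of in-degree at most $\Delta$, both transforms can be computed online and deterministically with $O(nk/\log^{1/3}k)$ cell probes.*

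*Proof.* For each $y$ and each chain $\mathcal Z_j$ not containing $y$, define the *segment*

$$
\mathcal L(y,j)=\{x\in\mathcal Z_j: x\preceq y,\ x\not\preceq y^-\},
$$

where the last condition is dropped if $y^-$ does not exist. Then

$$
g(y)=g(y^-)+f(y)+\sum_j\ \sum_{x\in\mathcal L(y,j)}f(x). \tag{4}
$$

Once the segment sums are known, (4) gives either transform. We store $f$, $g$, and the prefix sums $c$, at a cost of $O(1)$ probes per round. A segment is an interval of its chain, so its sum can be found *directly* from two values of $c$. The segments for all $y$ on one chain are disjoint. Hence the total size of all segments is at most $nk$.

For each nonempty segment $\mathcal L(y,j)$, fix a path in the DAG from its largest element $x$ to $y$. Let $v\ne y$ lie on this path. Then $x$ is the largest element of $\mathcal Z_j$ with $x\preceq v$, since a larger one would also be below $y$. Moreover, $y$ is the smallest element of its chain with $v\preceq y$, since otherwise $x\preceq v\preceq y^-$.

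It follows that all segments of size at most $\gamma$ whose paths visit $v$ before their end can be served with $O(\gamma k)$ probes. At the end of the round of $v$, read $f$ on the $\gamma$ largest elements $\preceq v$ of each chain. Then add the segment sums to the at most $k$ accumulators concerned.

Put $L=\lfloor\frac12\log_\Delta k\rfloor$. We may assume $L\ge1$, since otherwise $k$ is bounded and (1) suffices. Let $\gamma=\lceil L^{1/3}\rceil$, and mark each vertex independently with probability $L^{-2/3}$. If a segment $\mathcal L(y,j)$ has size at most $\gamma$ and its path has a marked vertex other than $y$, serve it at one such vertex. This has expected cost $O(nL^{-2/3}\gamma k)=O(nk/L^{1/3})$.

The remaining nonempty segments are summed directly. They fall into three groups.

- At most $nk/\gamma$ have size above $\gamma$.
- At most $n\Delta^L\le n\sqrt k$ have a path with fewer than $L$ edges.
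- Each other segment is unserved with probability at most $(1-L^{-2/3})^L\le\exp(-L^{1/3})$.

The expected total cost is thus $O(nk/L^{1/3})$. Fix a marking that attains this bound. ∎

**Offline computation.** The online assumption cannot be dropped for the posets of Theorem 1. Apart from the appended elements, which cost one gate each, the entries of $Z$ depend only on $v-u$ and $t-s$. So $Z$, and hence also $M$, is multiplication by a fixed element of $F[X,Y]/(X^k,Y^m)$. Over $\mathbb C$, this reduces to two Fourier transforms of length $O(n)$ and $O(n)$ scalings. A recent preprint [17] computes the Fourier transform of every length $n$ with $O(n(\log n)^{1-10^{-13}})$ exact complex operations, using unrestricted coefficients. By that result, both transforms on these posets cost $o(nk)$ offline when $k=\Theta(\log n)$.

## 5 Conclusions

For width $k=O(\log n)$, the $O(nk)$ bound of [2] is optimal among online algorithms for a prescribed topological order. For $k=o(\log n)$, there are posets on which even the leading term of their operation count is optimal among online circuits. When $k\le\frac13\log n$, bounded degree saves at most a factor $2^{O(\sqrt{\log k})}$ in the worst case, and in the cell-probe model it always saves a factor $\Omega(\log^{1/3}k)$.

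We leave open the exact saving for bounded degree. We also do not know whether online circuits need $\Omega(nk)$ gates for widths far above $\log n$, or whether unrestricted circuits need $\Omega(nk)$ gates on some other posets of small width.
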